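# Decompounding without the zeros: the minimax rate for log-concave jump densities

Claude

*Autonomous unpublished manuscript*

Suppose that only the nonzero values of a compound Poisson sum are recorded. When the intensity is known, the jump density can be estimated at the rates of ordinary kernel estimation. We determine what remains when the intensity is unknown and the jump density is log-concave. Both are then identifiable. Given sufficiently large fixed bounds on the intensity, its reciprocal, the density and its first absolute moment, the minimax rate is exactly $\log\log n/(\log n)^{5/8}$, both for the intensity and for the density in $L_1$. Hölder smoothness of any fixed order does not improve this rate. Under such smoothness it is also the minimax rate for the density at a fixed point other than the origin.

*Keywords:* decompounding; identifiability; log-concavity; minimax rate; zero truncation

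## 1. Introduction

Let $Y_1,Y_2,\ldots$ be independent random variables with density $f$, let $N$ be an independent Poisson variable with mean $\lambda$, and put
$$X=\sum_{j=1}^{N}Y_j .$$
We observe independent copies $Z_1,\ldots,Z_n$ of $X$ conditioned to be nonzero. Their density is
$$g_{\lambda,f}=\frac1{e^\lambda-1}\sum_{k\ge1}\frac{\lambda^k}{k!}f^{*k}.\tag{1.1}$$
Such data arise when an insurer's file lists only the policies with a claim, or when a detector registers only nonzero pulses.

Recovering the jump law from Poisson sums was named decompounding by Buchmann and Grübel [3]. Van Es, Gugushvili and Spreij [14] constructed a kernel estimator of $f$ from $Z_1,\ldots,Z_n$, assuming that $\lambda$ is known. For each fixed $f$ of smoothness $\beta$, its mean squared error at a point is $O(n^{-2\beta/(2\beta+1)})$. Duval and Kappus [7] obtained adaptive estimators, and Belomestny, Morozova and Panov [1] treated other known laws of $N$. An unknown intensity is allowed by den Boer and Mandjes [5], Coca [4] and Nguyen [11], whose procedures use the number of zero observations. Thus the zeros, which say nothing about $f$ when $\lambda$ is known, become the source of information about $\lambda$ when it is not.

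We ask how far the results of [14] extend to an unknown intensity when the sample consists of $Z_1,\ldots,Z_n$ alone. Some restriction on $f$ is necessary, and smoothness, unimodality and exponential tails together are not enough (Remark 3.1). We assume that $f$ is log-concave. This covers normal, logistic, uniform and exponential jumps, as well as gamma and Weibull jumps with shape at least one. The problem resembles estimating the number of unseen species (Mao and Lindsay [8]), where shape constraints have also been used (Durot *et al.* [6]). There the constraint is placed on the distribution of the counts, while here the counts are never seen.

We show that log-concavity identifies $(\lambda,f)$. On the bounded classes defined in Section 2, the best possible rate is
$$r_n=\frac{\log\log n}{(\log n)^{5/8}} .$$
In particular, no estimator retains a polynomial rate uniformly over such a class, whatever the order of smoothness. We know of no published identification result or rate for this problem.

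The rate is attained by a minimum distance estimator, a device used for Lévy processes by Neumann and Reiß [10]. Let $G_{\lambda,f}$ be the distribution function of (1.1), and let $G_n$ be the empirical distribution function. Given a parameter set $\Theta$, choose $(\hat\lambda,\hat f)\in\Theta$ with
$$\|G_{\hat\lambda,\hat f}-G_n\|_\infty\le\inf_{(\lambda,f)\in\Theta}\|G_{\lambda,f}-G_n\|_\infty+n^{-1}.\tag{1.2}$$
For measurability, take the first such element of a fixed sequence in $\Theta$ whose distribution functions are dense among the $G_{\lambda,f}$.

The main work is a sharp stability inequality for the map $(\lambda,f)\mapsto g_{\lambda,f}$. Its proof starts by differentiating a linear relation between exponentials, as in Borel's proof of Picard's theorem [2]. It then averages the logarithm of the resulting identity, as in Nevanlinna theory.

Section 2 states the results. Section 3 describes the least favourable densities and explains the exponent $5/8$. Section 4 contains the proofs.

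## 2. Asymptotic properties of the minimax risk

A density is log-concave if its logarithm, with values in $[-\infty,\infty)$, is concave. We use upper semicontinuous versions. Fix $K\ge1$.

**Condition L.** *The density $f$ is log-concave on $\mathbb R$, and*
$$K^{-1}\le\lambda\le K,\qquad f\le K,\qquad \int|t|f(t)\,dt\le K .$$

Denote the set of such pairs by $\Theta_K$. Every pair with $\lambda>0$ and $f$ log-concave belongs to some $\Theta_K$.

The next condition is the smoothness assumption of [14], with both constants equal to $K$. Here $\beta>0$, $l=\lfloor\beta\rfloor$, and $\phi_f$ is the characteristic function of $f$.

**Condition F.** *The derivatives $f',\ldots,f^{(l)}$ exist and are integrable, $|t|^\beta\phi_f(t)$ is integrable, and*
$$\|f^{(l)}(\cdot+t)-f^{(l)}\|_p\le K|t|^{\beta-l}\qquad\text{for all }t\text{ and for }p=2,\infty .$$

Let $\Theta_K^\beta$ consist of the pairs that satisfy both conditions. We write $g_j=g_{\lambda_j,f_j}$.

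**Proposition 2.1.** *Let $(\lambda_1,f_1),(\lambda_2,f_2)\in\Theta_K$ and $T\ge2$. If $\|g_1-g_2\|_1\le e^{-T}$, then*
$$|\lambda_1-\lambda_2|+\|f_1-f_2\|_1\le C\,T^{-5/8}\log T,$$
*where $C$ depends only on $K$. If both pairs are in $\Theta_K^\beta$, the same bound holds for $\|f_1-f_2\|_\infty$, with $C$ depending on $K$ and $\beta$.*

Letting $T\to\infty$ gives identifiability.

**Corollary 2.1.** *If $\lambda_1,\lambda_2>0$, the densities $f_1,f_2$ are log-concave and $g_1=g_2$, then $(\lambda_1,f_1)=(\lambda_2,f_2)$.*

Neither the power of $T$ nor the logarithm in Proposition 2.1 can be improved.

**Proposition 2.2.** *Let $\beta>0$, $\lambda_0>0$ and $x\ne0$. There are constants $K,C,c>0$ and, for all large $T$, pairs $(\lambda_j,f_j)\in\Theta_K^\beta$, $j=1,2$, such that $\lambda_j\to\lambda_0$ as $T\to\infty$,*
$$\|g_1-g_2\|_1\le Ce^{-T/4},$$
*and each of $|\lambda_1-\lambda_2|$, $\|f_1-f_2\|_1$ and $|f_1(x)-f_2(x)|$ is at least $c\,T^{-5/8}\log T$.*

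The statistical results follow from these two propositions.

**Theorem 2.1.** *Let $\Theta$ be a nonempty subset of $\Theta_K$. For all large $n$, the estimator (1.2) satisfies*
$$\sup_{(\lambda,f)\in\Theta}\mathrm E\big[(\hat\lambda-\lambda)^2+\|\hat f-f\|_1^2\big]\le Cr_n^2 .$$
*If $\Theta\subset\Theta_K^\beta$, then also $\sup_\Theta\mathrm E\|\hat f-f\|_\infty^2\le Cr_n^2$. The constant depends only on $K$ and, in the second statement, on $\beta$.*

**Theorem 2.2.** *Let $\beta>0$, $\lambda_0>0$ and $x\neq0$, and let $K$ be sufficiently large in terms of these. There is $c>0$ such that, for all large $n$ and all estimators $\tilde\lambda,\tilde f$ based on $Z_1,\ldots,Z_n$, each of*
$$\sup_{\Theta_K^\beta}\mathrm E(\tilde\lambda-\lambda)^2,\qquad\sup_{\Theta_K^\beta}\mathrm E\|\tilde f-f\|_1^2,\qquad\sup_{\Theta_K^\beta}\mathrm E(\tilde f(x)-f(x))^2$$
*is at least $cr_n^2$. This remains true if $\lambda$ is restricted to any fixed neighbourhood of $\lambda_0$.*

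The upper bounds for $\lambda$ and for the $L_1$ loss need no smoothness, while the lower bounds hold for every $\beta$. Hence, for large $K$, these two minimax rates are the same on $\Theta_K$ and on $\Theta_K^\beta$.

## 3. The least favourable densities and numerical aspects

Let $\delta$ be the unit mass at zero, and write $e^u=\delta+\sum_{k\ge1}u^{*k}/k!$. With $\nu=\lambda f$, formula (1.1) reads $e^\nu-\delta=(e^\lambda-1)g_{\lambda,f}$. Two parameters therefore give the same observations exactly when
$$e^{\nu_1}-\delta=q(e^{\nu_2}-\delta)\tag{3.1}$$
for some $q>0$. Both this equation and log-concavity are preserved when the $\nu_j$ are multiplied by a common exponential function.

Let $u$ be locally bounded and vanish on $(-\infty,0)$. For small $|\varepsilon|$ put $q=1+\varepsilon$, and define functions $R_m$ and $D$ by
$$e^{-mu}=\delta-R_m,\qquad D=\sum_{m\ge1}\frac1m\Big(\frac\varepsilon q\Big)^mR_m .\tag{3.2}$$
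On a bounded interval $[0,T]$, the measure $e^{-u}$ has spectral radius one for convolution, so the series converges. It is the logarithm of $q\delta-\varepsilon e^{-u}$. Thus the pair $(u+D,u)$ solves (3.1).

Let $e_d(t)=t^{d-1}e^{-t}/(d-1)!$ for $t>0$, and let $E_d$ be its distribution function. Our example is
$$u=e_d*\Big[\Big(A+\frac{\eta\,t^{1/4}}{\Gamma(5/4)}-\frac{\eta_1t^2}2\Big)1_{\{t>0\}}\Big],\tag{3.3}$$
with $\eta$ and $\eta_1$ small. The two Lévy densities are $e^{-t}(u+D)$ and $e^{-t}u$, cut off smoothly near $T$.

The exponent has the following informal explanation. Exponential jumps correspond to a constant $u$. Then $D$ is close to a Bessel function, and $D''$ oscillates with amplitude $\varepsilon t^{-7/4}$. For both densities to be log-concave, $u$ must have curvature of this size, which is supplied by the term $\eta t^{1/4}$ with $\eta\asymp\varepsilon$. This curvature in turn amplifies the oscillation by a factor $\exp(c\varepsilon t^{5/8})$. The construction survives while that factor is a small power of $T$, that is, while $\varepsilon T^{5/8}$ is at most a small multiple of $\log T$. A sample of size $n$ reaches out to $T\asymp\log n$.

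*Remark 3.1.* Log-concavity cannot be weakened to unimodality. Take $\eta=\eta_1=0$ and omit the cut-off. By Lemma 4.1 below, $D$ and $D'$ are $O(|\varepsilon|)$ uniformly on $(0,\infty)$. For small $|\varepsilon|$, the proof of Proposition 2.2 shows that $u+D$ is positive and log-concave on any fixed interval $(0,t_1]$. Beyond a large $t_1$ we have $(u+D)'<u+D$. So $e^{-t}(u+D)$ is positive and unimodal on $(0,\infty)$, has an exponential tail, and is as smooth as we wish for large $d$. It gives exactly the same observations as $e^{-t}u$, but with a different intensity.

We make no computational claim for (1.2) and report no simulations. The sequence $r_n$ falls only from about $0.51$ at $n=10^6$ to about $0.42$ at $n=10^{12}$. The practical conclusion is that the zeros should be recorded.

## 4. Proofs

We use the three lines theorem and the following standard fact (see Ransford [12]). A function that is subharmonic near a closed vertical strip and bounded above is at most the Poisson integral of its boundary values. For a strip of width $w$ and a point at distance $z$ from one edge, the Poisson kernel of that edge, at vertical displacement $\tau$, is
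$$\frac{\sin(\pi z/w)}{2w\,(\cosh(\pi\tau/w)-\cos(\pi z/w))}.\tag{4.1}$$

**Proof of Proposition 2.1.** Constants $C,c>0$ depend only on $K$ and may change from line to line. We may assume that $T$ is large. Put $L=\log T$, and call a quantity *negligible* if it is uniformly $O(T^{-m})$ for every $m$. Let
$$\nu_j=\lambda_jf_j,\qquad q=\frac{e^{\lambda_1}-1}{e^{\lambda_2}-1},\qquad\varepsilon=q-1 .$$
Then $|\varepsilon|\asymp|\lambda_1-\lambda_2|$. In Steps 1–7 we prove that $|\varepsilon|\le CLT^{-5/8}$. There we may assume $|\lambda_1-\lambda_2|\ge1/T$.

*Step 1. Exponential tilting.* After reflecting both densities if necessary, $f_1$ has mass at least $1/2$ on $(0,\infty)$. For either parameter, $P(Z_1>0)/P(Y_1>0)$ lies between $P(N=1\mid N>0)$ and $\mathrm E[N\mid N>0]$. Hence $f_2$ has mass at least $c$ on $(0,\infty)$.

By Condition L, Markov's inequality and unimodality, $\nu_j\ge c$ on an interval $I_j\subset(0,C)$ of length at least $c$. Since $\int\nu_j\le K$, the function $\nu_j$ falls below $1/e$ times this level within distance $C$ to the right of $I_j$. By log-concavity, $e^{ct}\nu_j(t)$ is then nonincreasing on $[C,\infty)$.

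Put $W=L^2$ and $t_*=T^{0.56}$. Let $\theta$ be the largest number such that both functions
$$u_j(t)=e^{\theta t}\nu_j(t)$$
are bounded by $W$ and nonincreasing on $[t_*,\infty)$. The preceding remarks give $c\le\theta\le C\log L$.

Let $\rho_j$ be the right derivative of $\log u_j$, with value $-\infty$ from the right end of the support onwards. If $\max u_j<W$ and $\rho_j(t_*)<0$ for both $j$, then $\theta$ can be increased. Our assumptions are symmetric in the indices, so we may label them so that
$$\max u_2=W\qquad\text{or}\qquad u_2\text{ is nondecreasing on }(-\infty,t_*].\tag{4.2}$$

*Step 2. A differentiated identity.* For $0<\operatorname{Re}s\le\theta$ define
$$\ell_j(s)=\int e^{-st}u_j(t)\,dt,\qquad H=e^{\ell_1}-qe^{\ell_2}+\varepsilon .$$
The negative half-line contributes at most $K$ to $|\ell_j|$, and at most $C$ to $|\ell_j'|$ when $\operatorname{Re}s\le\theta/2$. On these respective ranges,
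$$|\ell_j|\le K+W/\operatorname{Re}s,\qquad|\ell_j'|\le C+W/(\operatorname{Re}s)^2 .$$

On the line $\operatorname{Re}s=\theta$, the function $H$ is $e^{\lambda_1}-1$ times the Fourier transform of $g_1-g_2$, so $|H|\le Ce^{-T}$ there. Put $\sigma_0=T^{-0.49}$. The three lines theorem on $\sigma_0/4\le\operatorname{Re}s\le\theta$ gives
$$\log|H(s)|\le C+4W/\sigma_0-T(\operatorname{Re}s-\sigma_0/4)/\theta .$$
With Cauchy's estimate this yields
$$|H|+|H'|\le\exp\{-T\operatorname{Re}s/(7\theta)\},\qquad\sigma_0\le\operatorname{Re}s\le\theta/2 .\tag{4.3}$$
Differentiating the definition of $H$ gives
$$\Phi:=q(\ell_1'-\ell_2')e^{\ell_2}=\varepsilon\ell_1'+H'-\ell_1'H .\tag{4.4}$$
In the strip of (4.3), therefore, $\Phi-\varepsilon\ell_1'$ is negligible and $|\Phi|\le T^2$. On its right edge, $|\Phi-\varepsilon\ell_1'|\le e^{-T/15}$.

*Step 3. Two inequalities for a cosine transform.* For $T^{-0.53}\le\sigma\le\sigma_0$ put
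$$S_\sigma(\omega)=\int_0^\infty\frac{u_2(t)\cos\omega t}{\cosh\sigma t}\,dt,\qquad k_\sigma(\tau)=\frac1{4\sigma\cosh(\pi\tau/(2\sigma))},$$
and $s_m(\omega)=T^{-2}+m\sigma+i\omega$. The function $k_\sigma$ is the kernel (4.1) for the middle line of a strip of width $2\sigma$. Its Fourier transform is $1/(2\cosh\sigma t)$. Define
$$\Delta h(\omega)=2\operatorname{Re}h(s_1(\omega))-2\int k_\sigma(\tau)\operatorname{Re}h(s_2(\omega+\tau))\,d\tau .$$
For $h(s)=e^{-st}$ with $t\ge0$, direct calculation gives $\Delta h(\omega)=e^{-t/T^2}\cos(\omega t)/\cosh(\sigma t)$. Consequently
$$\Delta\ell_2=S_\sigma+O(1),\qquad\Delta(1/s)=2\pi k_\sigma+O(T^{-1/2}).$$

The function $\log|\ell_1'-\ell_2'|$ is subharmonic and at most $5L$ on the strip $T^{-2}\le\operatorname{Re}s\le T^{-2}+2\sigma$. Apply the Poisson inequality at $s_1(\omega)$. Use the bound $5L$ on the left edge, and use (4.4) on the middle line and the right edge. This gives our first inequality:
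$$S_\sigma(\omega)\ge2\log|\Phi(s_1(\omega))|-2\int k_\sigma(\tau)\log|\Phi(s_2(\omega+\tau))|\,d\tau-CL .\tag{4.5}$$

Next, for $y\ge1$ define
$$M(y)=\int_0^y(u_2(y)-u_2(t))\,dt=\int_{(0,y]}t\,du_2(t),$$
$$B_y(\omega)=\int_0^\infty\frac{(u_2(y)-u_2(t))\cos\omega t}{\cosh\sigma t}\,dt=2\pi u_2(y)k_\sigma(\omega)-S_\sigma(\omega),$$
$$p_y(\omega)=\frac{3y^2\omega^2}{\pi(1+y^2\omega^2)(4+y^2\omega^2)}\le\min\Big(y^2\omega^2,\frac1{1+y^2\omega^2}\Big).$$
The second inequality is
$$M(y)\le Cy\int B_yp_y\,d\omega+1,\tag{4.6}$$
valid if $\sigma y\le1$ and $u_2$ is nondecreasing on $[0,T^{0.01}y]$.

To prove it, note that $\int p_y(\omega)\cos(\omega t)\,d\omega=(2e^{-2t/y}-e^{-t/y})/y$ for $t\ge0$. Put
$$Q(t)=\int_0^t\frac{2e^{-2v/y}-e^{-v/y}}{y\cosh\sigma v}\,dv .$$
The integrand changes sign only at $y\log2$. Hence $Q(t)\ge ct/y$ on $[0,y]$, and $0\le Q(t)-Q(\infty)\le e^{-t/y}$ for $t\ge y$. Integration by parts gives
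$$\int B_yp_y\,d\omega=\int_{(0,y]}Q\,du_2+\int_{(y,\infty)}(Q-Q(\infty))\,du_2\ge\frac{cM(y)}y-We^{-T^{0.01}},$$
which proves (4.6).

Finally, suppose that $u_2$ is nondecreasing on $[0,y]$ and $y\ge C$. Then $u_2(y/2)\ge c$, and restricting the integral for $M(y)$ to $[y/2,y]$ shows that
$$\rho_2(y)\le\frac{CM(y)}{y^2u_2(y/2)} .\tag{4.7}$$

*Step 4. The function $u_2$ is nearly constant.* In this step $\sigma=\sigma_0$. By (4.5), the negative part of $S_\sigma$ satisfies
$$S_\sigma^-(\omega)\le CL+2\{2L-\log|\Phi(s_1(\omega))|\}.$$

Let $1/T\le z\le\theta/5$. On the real axis $\ell_1''\ge c$, so $|\ell_1'(s_1(0)+z')|\ge cz$ for some $z'\in[z/2,z]$. At that point $|\Phi|\ge T^{-3}$. The function $2L-\log|\Phi|$ is nonnegative and superharmonic on the strip $s_1(0)\le\operatorname{Re}s\le\theta/2$. Its value at $s_1(0)+z'$, which is at most $5L$, therefore dominates the Poisson integral over the left edge. The strip has width at least $0.4\theta$, so the kernel (4.1) is at least $cze^{-8|\omega|/\theta}/(z^2+\omega^2)$. We obtain
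$$\int S_\sigma^-(\omega)\frac{z\,e^{-8|\omega|/\theta}}{z^2+\omega^2}\,d\omega\le CL .\tag{4.8}$$

First take $z=\theta/5$. Let $v$ be the convolution of $u_2(|t|)/\cosh\sigma t$ with $e^{-\theta^2t^2/2}$, and let $\varphi$ be the $N(0,\theta^2)$ density. By (4.8),
$$v(0)-v(t)=2\int S_\sigma(\omega)(1-\cos\omega t)\varphi(\omega)\,d\omega\ge-CL .$$
Also $v(0)\le2\int_0^\infty\nu_2(t)e^{\theta t-\theta^2t^2/2}dt\le C$. Thus $v\le CL$ everywhere.

Suppose that $u_2(t)\ge W/2$ for some $t\in[0,1/\sigma_0]$. Interpolate log-concavely between $t$ and a point of $I_2$ at distance at least $c$. This gives $u_2\ge cW$ on an interval of length $c/\log W$ ending at $t$. Since $\theta\le C\log W$, it follows that $v(t)\ge cW/\log W$, a contradiction.

So $u_2<W/2$ on $(-\infty,1/\sigma_0]$. In both cases of (4.2), $u_2$ is therefore nondecreasing on this half-line.

Now put $y_0=T^{0.3}$, and apply (4.6) with $y=y_0$. For $|\omega|\le\theta$ use (4.8) with $z=1/y_0$. For $|\omega|>\theta$ use $|S_\sigma(\omega)|\le CW/|\omega|$, which holds by bounded variation. Since $\int k_\sigma p_y\le C\sigma^2y^2$, we get
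$$M(y_0)\le C(W\sigma_0^2y_0^3+L+W/y_0)\le CL .$$
By (4.7), $\rho_2(y_0/2)\le CLT^{-0.6}=o(1/t_*)$. This excludes $\max u_2=W$. Hence $u_2$ is nondecreasing up to $t_*$. With $A=u_2(t_*)$, we have
$$u_2=A(1+o(1))\ \text{ on }[y_0/2,t_*],\qquad c\theta\le ce^{c\theta}\le A\le W .\tag{4.9}$$

For $y_0\le y\le t_*$ and $T^{-0.55}\le\operatorname{Re}s\le\theta/2$, it follows that
$$\ell_2(s)=\frac{u_2(y)}s+O\big((1+M(y))(1+|ys|^{-2})\big).\tag{4.10}$$
Indeed, the ranges $t<0$ and $0<t<y$ contribute at most $K+M(y)$ to the difference. Up to a negligible error, the range $t>y$ contributes $s^{-1}\int_y^{t_*}u_2\rho_2e^{-st}dt$. The function $u_2\rho_21_{[y,t_*)}$ has total variation at most $CA\rho_2(y)\le CM(y)/y^2$. Another integration by parts gives (4.10).

*Step 5. The sharp bound on $M$.* Now let $\sigma=T^{-0.53}$. Formula (4.10) with $y=y_0$ gives
$$-CL\le\operatorname{Re}\ell_2(s)\le CL+2A\operatorname{Re}s/|s|^2,\qquad\sigma/2\le\operatorname{Re}s\le\theta/2 .\tag{4.11}$$
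Cauchy's estimate on discs of radius $\sigma/2$ also gives $\ell_2'(s)=-(A+o(1))/s^2$ when $\operatorname{Re}s\ge\sigma$ and $|s|\le2/y_0$. In particular, $|\ell_2'|\ge c$ there.

The function
$$(\Phi-\varepsilon\ell_1')e^{-\ell_2}=q(\ell_1'-\ell_2')-\varepsilon\ell_1'e^{-\ell_2}$$
is bounded by $T^C$ on the strip of (4.11), and by $T^Ce^{-T/15}$ on its right edge. By the three lines theorem and (4.11),
$$\log|\Phi-\varepsilon\ell_1'|\le CL+\Big(\frac{2A}{|s|^2}-\frac T{15\theta}\Big)\operatorname{Re}s,\qquad\sigma\le\operatorname{Re}s\le\theta/2 .$$

Put $\omega_0=16\sqrt{A\theta/T}$. At points of this strip with $|s|\ge\omega_0/2$, the difference $\Phi-\varepsilon\ell_1'$ is negligible, and so $|\Phi|\le T^2$. Moreover,
$$\Phi\,(1-\varepsilon e^{-\ell_2}/q)-\varepsilon\ell_2'=\Phi-\varepsilon\ell_1' .$$
Hence $|\Phi|\ge T^{-C}$ if in addition $|s|\le2/y_0$.

Insert these bounds in (4.5), for $\omega_0\le|\omega|\le1/y_0$. On the set $|\omega+\tau|<\omega_0/2$ use the crude bound $\log|\Phi|\le T$. This set has negligible $k_\sigma$-measure, because $\omega_0/\sigma\ge cT^{0.03}$. We find that $S_\sigma(\omega)\ge-CL$ for these $\omega$.

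Next apply $\Delta$ to (4.10), using $|\omega|\le|s_2(\omega+\tau)|(1+|\tau|/\sigma)$. This gives
$$|B_y(\omega)|\le C(1+M(y))(1+(y\omega)^{-2}).\tag{4.12}$$
The case $y=y_0$ shows that $S_\sigma\ge-CL$ also for $|\omega|\ge1/y_0$. Since $k_\sigma(\omega)$ is negligible for $|\omega|\ge\omega_0$, we have $B_y(\omega)\le CL$ for all such $\omega$ and all $y$.

Take $y=\kappa/\omega_0$ with a constant $\kappa\in(0,1]$. In (4.6), use the last bound for $|\omega|\ge\omega_0$, and use (4.12) for $|\omega|<\omega_0$. Then
$$M(y)\le CL+C\kappa(1+M(y)),$$
with $C$ independent of $\kappa$. Fixing $\kappa$ small enough, we conclude that
$$M(y)\le CL\qquad\text{for }y=\frac\kappa{16}\sqrt{\frac T{A\theta}} .\tag{4.13}$$
This value of $y$ is kept from now on.

*Step 6. The difference $D=u_1-u_2$ oscillates.* Put
$$a=u_2(y),\qquad b=y^{3/4}a^{-1/4},\qquad V=(a-u_2)1_{[0,y]} .$$
By (4.13) and (4.7), we have $\int V\le CL$, $V(t)\le CL/t$, and $\rho_2(t)\le CL/t^2$ for $C\le t\le y$. On the line $\operatorname{Re}s=1/b$, up to a negligible error,
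$$\ell_2(s)=\frac as-R(s),\qquad R(s)=\int_0^yVe^{-st}dt-\int_{-\infty}^0u_2e^{-st}dt,\qquad|R|\le CL .$$
Fix $x\in[y/10,y]$ and let $\omega=\sqrt{a/x}$. All estimates below are uniform in $x$. We need two facts about $R$.

First, $\operatorname{Re}R(i\omega)\ge-C$. To see this, let $\rho_*(t)=\rho_2(t\vee y^{1/4})$ on $(0,y)$, and let $\rho_*=0$ beyond $y$. This function is nonnegative and nonincreasing, so $\int\rho_*\sin\omega t\,dt\ge0$. On $(0,y^{1/4}]$ we have $\sin\omega t\ge0$ and $du_2\ge u_2\rho_*dt$. On $(y^{1/4},y)$ we have $du_2=u_2\rho_*dt$. Thus
$$\int V\cos\omega t\,dt=\frac1\omega\int_{(0,y]}\sin\omega t\,du_2\ge\frac1\omega\int_0^y(a-V)\rho_*\sin\omega t\,dt\ge-\int tV\rho_*\,dt\ge-\frac{CL^2}{y^{1/4}} .$$

Second, $R(s)-R(i\omega)=o(1)$ if $\operatorname{Re}s=1/b$ and $|s-i\omega|\le2L/b$. The integral over $t<0$ is Lipschitz in $s$. The range $0<t<y^{5/8}$ contributes at most $CL|s-i\omega|y^{5/8}=o(1)$. By monotonicity of $V$, the remaining range contributes at most $CV(y^{5/8})/\omega=o(1)$.

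On the segment $\operatorname{Re}s=1/b$, $|\operatorname{Im}s|\le2\omega$, we have $\operatorname{Re}\ell_2\ge x/(5b)-CL$. Since $x/b\ge cy^{1/4}$, the function $e^{-\ell_2}$ is negligible there. So is $H$, by (4.3). Now $e^{\ell_1-\ell_2}=q+(H-\varepsilon)e^{-\ell_2}$. Following the logarithm continuously from the real point of the segment gives
$$\ell_1-\ell_2-\log q=-(\varepsilon/q)\,e^{-\ell_2}(1+o(1))\tag{4.14}$$
on the segment. On the entire line, the left side is $O(Wb)$.

Let $\gamma$ be the $N(0,2b^2)$ density, and let $\psi(t)=\gamma(t)e^{i\omega t}$. Laplace inversion gives
$$(D*\psi'')(x)-\psi''(x)\log q=\frac1{2\pi i}\int_{\operatorname{Re}s=1/b}s^2(\ell_1-\ell_2-\log q)\,e^{sx+b^2(s-i\omega)^2}ds .\tag{4.15}$$
The term $\psi''(x)\log q$ is negligible. So is the part of the integral with $|\operatorname{Im}s-\omega|>\omega/2$, because $b^2\omega^2\ge(ay)^{1/2}$ whereas $x/b\le(ay)^{1/4}$.

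On the remaining part write $s=i\omega+(1+i\xi)/b$. Use (4.14) and the identity $sx-a/s=2i\omega x+x(s-i\omega)^2/s$. The integrand becomes
$$-\frac\varepsilon q\,s^2e^{2i\omega x+R(i\omega)}\exp\Big\{\Big(1+\frac x{b^2s}\Big)(1+i\xi)^2+R(s)-R(i\omega)\Big\}(1+o(1)).$$
Here $x/(b^2s)$ is bounded and has nonnegative real part. For bounded $\xi$ it equals $-i\zeta+o(1)$, where $\zeta=(x/y)^{3/2}\le1$. The difference $R(s)-R(i\omega)$ is $o(1)$ for $|\xi|\le L$, and is $O(|\xi|)$ otherwise.

The last exponential is therefore dominated by $\exp(C+C|\xi|-\xi^2)$, and its integral over $\xi$ is $\sqrt{\pi/(1-i\zeta)}+o(1)$. By dominated convergence, the factor $s^2$ may be replaced by $-\omega^2$. Using $\operatorname{Re}R(i\omega)\ge-C$ and $|\varepsilon|\ge c/T$, we conclude that
$$|(D*\psi'')(x)|\ge c|\varepsilon|\omega^2/b\ge c|\varepsilon|a/(by).\tag{4.16}$$

In contrast, $(D*\gamma)(x)$ is negligible. The analogue of (4.15) has integrand $(\ell_1-\ell_2-\log q)e^{sx+b^2s^2}$. Where $|\operatorname{Im}s|>\omega/2$, the Gaussian factor makes its integral negligible as before. Elsewhere (4.14) applies, and $\operatorname{Re}(sx-a/s)\le-x/b$.

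*Step 7. Log-concavity limits the oscillation.* By Step 6, for both $j$,
$$(u_j*\gamma)(x)=a+O(L/y),\qquad0.1y\le x\le0.9y .$$
In particular, $u_1>0$ on $[0.2y,0.8y]$.

If $\rho_1(0.3y)=r>0$, then $u_1(t+0.1y)\ge e^{ry/10}u_1(t)$ for all $t\le0.2y$. Comparing $u_1*\gamma$ at $0.2y$ and at $0.1y$ gives $r\le CL/(ay^2)$. The mirror argument gives $\rho_1(0.7y)\ge-CL/(ay^2)$.

By monotonicity of $\rho_1$, and by (4.7) for $\rho_2$, both $|\rho_j|$ are at most $CL/(ay^2)$ on $J=[0.3y,0.7y]$. It follows that $u_j\le2a$ on $J$. As each $\rho_j$ is monotone, $D'=u_1\rho_1-u_2\rho_2$ has total variation at most $CL/y^2$ on $J$.

For $x\in[0.4y,0.6y]$, two integrations by parts show that, up to a negligible error,
$$|(D*\psi'')(x)|\le\int_J\gamma(x-t)\,|dD'|(t).$$
Integrate over these $x$ and use (4.16). This gives $|\varepsilon|a/b\le CL/y^2$. By (4.9) and (4.13), $ay\ge c\sqrt{AT/\theta}\ge c\sqrt T$. Therefore
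$$|\varepsilon|\le CL(ay)^{-5/4}\le CLT^{-5/8}.$$

*Step 8. The densities.* Write $e^{\nu_1-\nu_2}=\delta+h$, where
$$h=e^{-\nu_2}*\{(e^{\lambda_1}-1)g_1-(e^{\lambda_2}-1)g_2\}.$$
For $p=1,\infty$ we have $\|h\|_p\le C(|\lambda_1-\lambda_2|+\|g_1-g_2\|_p)$. In particular, $\|h\|_1\le1/2$ for large $T$.

The Fourier transforms of $\nu_1-\nu_2$ and of $\sum_{m\ge1}(-1)^{m-1}h^{*m}/m$ are continuous, vanish at infinity and have the same exponential. They therefore coincide, and $\|\nu_1-\nu_2\|_p\le2\|h\|_p$. This proves the $L_1$ bound.

Under Condition F, each $g_j$ inherits the Hölder condition, being the convolution of $f_j$ with a probability measure. Smooth with a bounded, compactly supported kernel whose moments of orders $1,\ldots,l$ vanish. For every bandwidth $z>0$ this gives $\|g_1-g_2\|_\infty\le C(z^\beta+e^{-T}/z)$, where $C$ now also depends on $\beta$. Taking $z=e^{-T/(\beta+1)}$ completes the proof. □

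For the example we need the following estimates.

**Lemma 4.1.** *Let $d\ge3$, $A>0$ and $0\le\eta,\eta_1\le1$, and define $u$ and $R_m$ by (3.3) and (3.2). There is $C_0>0$, depending only on $d$ and $A$, such that for $m\ge1$ and $0\le j\le d$,*
$$|R_m^{(j)}(t)|\le t^{-3/4-j/2}\exp\{C_0m(1+\eta t^{5/8})\}\qquad\text{if }t\ge1,\ \eta_1t^{3/2}\le1 .$$
*On any fixed interval $(0,t_1]$ we have $|R_m^{(j)}(t)|\le C^mt^{d-j}$ and $|R_1(t)-u(t)|\le Ct^{2d+1}$, where $C$ may also depend on $t_1$.*

**Proof.** On $(0,t_1]$ we have $|u^{(j)}(t)|\le Ct^{d-j}$. Also $R_m=mu+u*h_m$, where $\int_0^t|h_m|\le m\{\exp(m\int_0^t|u|)-1\}$. The last two bounds follow.

The Laplace transform of $R_m$ is $1-e^{-m\ell}$, where
$$\ell(s)=(As^{-1}+\eta s^{-5/4}-\eta_1s^{-3})(1+s)^{-d}.$$
It is analytic off $(-\infty,0]$ and decays like $|s|^{-d-1}$. Put $\omega=\sqrt{mA/t}$. Move the inversion contour to the ray
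$$s=i\omega+v\omega(i-\tfrac12),\qquad v\ge-1,$$
together with its complex conjugate. The constant term integrates to zero, so $R_m^{(j)}(t)$ is the integral of $-s^je^{st-m\ell(s)}/(2\pi i)$ over this contour.

On the ray, $|s|\ge\omega/\sqrt5$ and $|1+s|\ge2/\sqrt5$. Hence $|\ell(s)-A/s|\le C(1+\eta t^{5/8})$. Furthermore,
$$\operatorname{Re}\Big(st-\frac{mA}s\Big)=-\frac{t\omega}2\,\frac{v^2(2+5v/4)}{1+2v+5v^2/4}\le-\frac{c\,t\omega v^2}{1+|v|}.$$
Since $t\omega\ge\sqrt A$, integration over $v$ gives
$$|R_m^{(j)}(t)|\le C\omega^{j+1}(t\omega)^{-1/2}\exp\{Cm(1+\eta t^{5/8})\}.$$
Substituting the value of $\omega$ proves the first bound. □

**Proof of Proposition 2.2.** Take $d=\lfloor\beta\rfloor+3$, $A=2^d\lambda_0$, $L=\log T$, and
$$\eta=\frac{LT^{-5/8}}{16C_0},\qquad\eta_1=T^{-9/4},\qquad\varepsilon=\frac{e^{-2C_0}}{12}\,\eta .$$
Put $u_2=u$ and $u_1=u+D$, with $D$ as in (3.2). On $[1,T]$ we have $\exp(C_0\eta t^{5/8})\le T^{1/16}$, while $\varepsilon T^{1/16}\to0$. For large $T$, Lemma 4.1 therefore gives
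$$|D^{(j)}(t)|\le2e^{C_0}\varepsilon\,t^{-3/4-j/2}\exp(C_0\eta t^{5/8}),\qquad1\le t\le T,\quad j\le d.\tag{4.17}$$
On any fixed interval $(0,t_1]$ it gives $|D^{(j)}(t)|\le C\varepsilon t^{d-j}$. In particular, $u_1$ and $u_2$ both equal $AE_d+o(1)$ uniformly on $[0,T]$.

We check that they are log-concave on $(0,T]$. Let $w=e_d*t_+^{1/4}/\Gamma(5/4)$. Since $e_d$ has an exponential tail, $t^{7/4}w''(t)\to-3/(16\Gamma(5/4))<-1/6$. Fix $t_1\ge1$ such that, for $t\ge t_1$,
$$w''(t)\le-t^{-7/4}/6,\qquad e_d'(t)\le0,\qquad E_d(t)\ge1/2 .$$
Then
$$u''=Ae_d'+\eta w''-\eta_1E_d\le-\eta t^{-7/4}/6-\eta_1/2,\qquad t\ge t_1 .$$

If $\eta t^{5/8}\le1$, then (4.17) gives $|D''|\le\eta t^{-7/4}/6$. Otherwise $t\ge T/L^2$, and (4.17) gives $|D''|\le CL^5T^{-37/16}\le\eta_1/2$. Thus both $u_j$ are positive and concave on $[t_1,T]$.

For the remaining interval, note that
$$\frac{E_d(t)}{e_d(t)}=t\int_0^1(1-v)^{d-1}e^{tv}\,dv$$
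has derivative at least $1/d$. Hence $e_d^2-E_de_d'\ge e_d^2/d$. Uniformly on $(0,t_1]$, it follows that $u_j\ge ct^d$ and
$$(u_j')^2-u_ju_j''\ge A^2e_d^2/d-o(1)\,t^{2d-2}>0 .$$
So $(\log u_j)''\le0$ throughout $(0,T]$.

Let $\chi$ be a smooth log-concave function that equals one on $(-\infty,1/2]$ and zero on $[1,\infty)$. For example, convolve $1_{(-\infty,3/4]}$ with a smooth log-concave density supported on $[-1/4,1/4]$. Define
$$\nu_j(t)=e^{-t}u_j(t)\chi(t/T),\qquad\lambda_j=\int\nu_j,\qquad f_j=\nu_j/\lambda_j .$$
These densities are log-concave, and $\lambda_j\to A2^{-d}=\lambda_0$.

Their derivatives up to order $d$ are bounded by $Ce^{-t}$ on $(0,\infty)$, and those of order below $d$ vanish at zero. Hence $|\phi_{f_j}(t)|\le C(1+|t|)^{-d}$. By Fourier inversion and Plancherel's theorem, $f_j^{(l)}$ and $f_j^{(l+1)}$ are uniformly bounded in $L_\infty$ and in $L_2$. Conditions L and F therefore hold with a fixed $K$.

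Equation (3.1) holds on $[0,T/2]$, with $q=1+\varepsilon$. The mass of $e^{\nu_j}$ beyond $T/2$ is at most
$$e^{-T/4}\exp\Big(\int e^{t/2}\nu_j(t)\,dt\Big)\le Ce^{-T/4}.$$
Comparing total masses and then normalizing gives
$$e^{\lambda_1}-1=(1+\varepsilon)(e^{\lambda_2}-1)+O(e^{-T/4}),\qquad\|g_1-g_2\|_1\le Ce^{-T/4}.$$
In particular, $\lambda_1-\lambda_2=\varepsilon(1-e^{-\lambda_0}+o(1))$.

Uniformly for $0<t\le1$,
$$\frac{f_1(t)}{f_2(t)}-1=\varepsilon\Big(\frac{R_1(t)}{u(t)}-\frac{1-e^{-\lambda_0}}{\lambda_0}+o(1)\Big).$$
By Lemma 4.1, $R_1/u=1+O(t^{d+1})$, whereas $(1-e^{-\lambda_0})/\lambda_0<1$. The right side is therefore at least $c\varepsilon$ on a fixed interval $(0,t_0]$. This separates the densities by $c\varepsilon$, both in $L_1$ and at $t_0$.

Finally, multiply all jumps by $x/t_0$. This moves $t_0$ to $x$, preserves the intensities and the $L_1$ distances, and changes only the constants. □

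**Proof of Theorem 2.1.** Massart's inequality [9] states that $P(\|G_n-G_{\lambda,f}\|_\infty>z)\le2e^{-2nz^2}$. Outside an event of probability at most $2e^{-2\sqrt n}$, definition (1.2) therefore gives
$$\|G_{\hat\lambda,\hat f}-G_{\lambda,f}\|_\infty\le3n^{-1/4}.$$

Let $h=g_{\hat\lambda,\hat f}-g_{\lambda,f}$. Each of these two densities is a jump density convolved with a probability measure, so $h$ has total variation at most $4K$. Also $\int|t||h(t)|\,dt\le C$.

Averaging $h$ over windows of length $z$ changes it by at most $4Kz$ in $L_1$, and the average is bounded by $6n^{-1/4}/z$. Splitting its integral at $|t|=1/z$ gives
$$\|h\|_1\le C(z+n^{-1/4}z^{-2}),\qquad0<z\le1/2 .$$
Take $z=n^{-1/12}$. For large $n$, Proposition 2.1 then applies with $T=(\log n)/13$ and bounds each loss by $Cr_n$. On the exceptional event, all the losses are bounded by constants. □

**Proof of Theorem 2.2.** Use the pairs of Proposition 2.2 with $T=8\log n$. The total variation distance $v_n$ between the laws of the two samples is at most $n\|g_1-g_2\|_1\le C/n$.

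By the two-point inequality (Tsybakov [13], Chapter 2), if two parameters are at distance $z$ in a pseudometric, then every estimator has mean squared error at least $z^2(1-v_n)/8$ at one of them. For each of the three losses, $z\ge cr_n$. Both intensities tend to $\lambda_0$, which gives the last assertion. □
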